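\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\colsupp}{colsupp}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\SL}{\mathbf{S}^{L}}
\newcommand{\SR}{\mathbf{S}^{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\U}{\mathcal{U}}
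\newcommand{\IC}{\mathrm{IC}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Ob}{\overline{\Omega}}

\title{Identifiability in Two-Layer Sparse Matrix Factorization:\\
A Direct Proof of the Lifting Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factorization $\Z=\X\Y^\top$ with sparse factors expresses $\Z$ as a sum of
sparse matrices of rank at most one. Zheng, Riccietti and Gribonval proved, for
every permutation-stable family of sparsity patterns, that the factors are
unique up to permutation and scaling exactly when the summands are unique up to
permutation and two conditions on zero columns hold. We give a direct proof of
this theorem in half a page. The two conditions follow together from one cycle
of inclusions. For the converse, we observe that any pattern admitting a
suitably ordered competing factorization also admits the given one. This makes
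the intermediate uniqueness problem of the original proof unnecessary. We also
show that the stability assumption cannot be omitted, and give the form that
the theorem takes without it.
\end{abstract}

\section{Introduction}

Given a matrix $\Z$, \emph{two-layer sparse matrix factorization} asks for
matrices $\X$ and $\Y$, whose supports are restricted by a family $\Omega$ of
patterns, such that
\begin{equation}\label{eq:intro}
  \Z=\X\Y^\top=\sum_{i=1}^r \X_i\Y_i^\top .
\end{equation}
Here $\X_i$ and $\Y_i$ are the columns of the factors. One can ask whether $\Z$
determines the factors, and one can ask whether it determines the summands
$\X_i\Y_i^\top$. The second question is more convenient, because $\Z$ depends
linearly on the summands and they carry no scaling ambiguity. The two questions
differ, however: a zero summand may hide a nonzero column in one of the factors.

The main theorem of Zheng, Riccietti and Gribonval \cite[section~4.1]{ZRG21},
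which we call the \emph{lifting theorem}, accounts exactly for this difference.
Our purpose is to give a simpler proof of it, with the same hypothesis and the
same conclusion.

\subsection{Related work}

\paragraph{Lifting}
Choudhary and Mitra \cite{CM14} studied identifiability in bilinear inverse
problems by replacing two unknown vectors with their outer product. Malgouyres
and Landsberg \cite{ML16} developed a multilinear version, and Le Magoarou
\cite[Chapter~7]{LM16} used the summands in \eqref{eq:intro} to study sparse
factorizations.

\paragraph{The original proof}
The only earlier proof of the full lifting theorem that we know is the one in
\cite{ZRG21}. It is elementary, and consists of seven lemmas and a proposition
(sections~2.2, 2.3 and~4.1 and Appendices~A, B and~G there). It passes through a
third uniqueness problem, restricted to pairs whose two factors have the same
zero columns. This problem is compared with the lifted one through a bijection
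between equivalence classes. It is compared with the initial one by deleting
columns from a competing pair, applying restricted uniqueness, and showing by a
cardinality computation that the deleted columns were already zero. The two
conditions on zero columns are shown to be necessary separately, the second by a
case analysis that uses the first. A version for a single pattern, with scaling
as the only ambiguity, appears in \cite{ZRG23}.

We keep three basic observations used in \cite{ZRG21}: equivalent pairs have
equally many nonzero columns; every allowed tuple of summands comes from an
allowed pair; and a nonzero outer product determines its two vectors up to
scaling. Each is justified below in a line or two.

\paragraph{ReLU networks}
Stock and Gribonval \cite[Theorem~1]{SG23} recover the parameters of a network
up to scaling from their signs and their products along paths. They assume
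non-degeneracy of the reference parameters only, and deduce it for the
competitor. Our proof of sufficiency is one-sided in the same way. Their
assumption would here forbid all zero columns, whereas zero columns are what the
lifting theorem has to handle.

\subsection{Contributions}

We compare two factorizations directly, using the patterns that admit them. No
restricted uniqueness problem is introduced, so neither of the two comparisons
above is needed.

\paragraph{Summary}
\begin{enumerate}
\item We prove the lifting theorem from the definitions
  (Theorem~\ref{thm:main}). The case analysis is replaced by the cycle
  \eqref{eq:cycle}. The deletion of columns and the cardinality computation are
  replaced by the inclusions \eqref{eq:transfer}.
\item As a complement, we show that the statement can fail when $\Omega$ is not
  stable by permutation (Example~\ref{ex:unstable}), and we extend it to all
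  families (Corollary~\ref{cor:general}).
\end{enumerate}

Section~\ref{sec:formulation} sets up the problem. Section~\ref{sec:lifting}
contains the theorem and its entire proof. Section~\ref{sec:general} treats
families that are not stable, and section~\ref{sec:conclusion} concludes. The
appendices concern section~\ref{sec:general} only.

\section{Problem formulation}\label{sec:formulation}

The definitions in this section and in section~\ref{sec:principle} are those of
\cite{ZRG21}.

\subsection{Notations}

For a matrix or vector $\M$, we write $\supp(\M)$ for the set of positions of
its nonzero entries. The $i$-th column of a matrix $\M$ is $\M_i$, and
$\colsupp(\M):=\{i \mid \M_i\neq\zero\}$. The integers $m,n,r\geq1$ are fixed. A
\emph{pair of factors} is an element $(\X,\Y)$ of
$\mathbb{C}^{m\times r}\times\mathbb{C}^{n\times r}$, and a \emph{pattern} is a
pair $S=(\SL,\SR)$ of binary matrices of the same sizes.

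\subsection{Exact matrix factorization}

We say that $S$ \emph{admits} $(\X,\Y)$ if $\supp(\X)\subseteq\supp(\SL)$ and
$\supp(\Y)\subseteq\supp(\SR)$. For a family $\Omega$ of patterns,
$\Sigma_\Omega$ is the set of pairs admitted by at least one member of $\Omega$.
The family is \emph{stable by permutation} if $(\SL\Pm,\SR\Pm)\in\Omega$
whenever $S\in\Omega$ and $\Pm$ is an $r\times r$ permutation matrix.

\begin{definition}[Uniqueness of the factors]
Two pairs are \emph{equivalent}, written $(\X',\Y')\sim(\X,\Y)$, if
$(\X',\Y')=(\X\D\Pm,\Y\D^{-1}\Pm)$ for an invertible diagonal matrix $\D$ and a
permutation matrix $\Pm$. The set $\U(\Sigma_\Omega)$ consists of the pairs
$(\X,\Y)\in\Sigma_\Omega$ that are equivalent to every
$(\X',\Y')\in\Sigma_\Omega$ with $\X'{\Y'}^\top=\X\Y^\top$.
\end{definition}

Multiplication by $\D$ or $\Pm$ does not change the number of nonzero columns of
a matrix. Hence this number, for either factor, is the same in equivalent pairs.

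\subsection{Non-degeneration properties}

A pair $(\X,\Y)\in\Sigma_\Omega$ has \emph{identical column supports} if
$\colsupp(\X)=\colsupp(\Y)$. It has \emph{maximal column supports} if
$\colsupp(\X)=\colsupp(\SL)$ and $\colsupp(\Y)=\colsupp(\SR)$ for every
$S\in\Omega$ that admits it. These properties define the subsets $\IC_\Omega$
and $\MC_\Omega$ of $\Sigma_\Omega$. Since a pair in $\Sigma_\Omega$ is admitted
by some $S\in\Omega$, it lies in $\IC_\Omega\cap\MC_\Omega$ exactly when
\begin{equation}\label{eq:four}
\begin{gathered}
  \colsupp(\X)=\colsupp(\SL)=\colsupp(\Y)=\colsupp(\SR)\\
  \text{for every $S\in\Omega$ that admits $(\X,\Y)$.}
\end{gathered}
\end{equation}

\section{Identifiability via exact matrix decomposition}\label{sec:lifting}

\subsection{The lifted problem}\label{sec:principle}

The \emph{lift} of a pair is the tuple
$\varphi(\X,\Y):=(\X_i\Y_i^\top)_{i=1}^r$, whose terms sum to $\X\Y^\top$. Let
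$\Gamma_\Omega$ be the set of tuples $(\Cm^i)_{i=1}^r$ of $m\times n$ matrices
of rank at most one for which some $S\in\Omega$ satisfies
$\supp(\Cm^i)\subseteq\supp(\SL_i)\times\supp(\SR_i)$ for all $i$.

\begin{definition}[Uniqueness of the summands]
The set $\U(\Gamma_\Omega)$ consists of the tuples in $\Gamma_\Omega$ that
coincide, up to reordering, with every tuple in $\Gamma_\Omega$ having the same
sum.
\end{definition}

We need two facts about outer products. First,
\begin{equation}\label{eq:onto}
  \Gamma_\Omega=\varphi(\Sigma_\Omega).
\end{equation}
Both inclusions follow from $\supp(\va\vb^\top)=\supp(\va)\times\supp(\vb)$: to
find a preimage of a tuple, write each nonzero term as an outer product in any
way, and each zero term as $\zero\,\zero^\top$. Second,
\begin{equation}\label{eq:outer}
  \va'{\vb'}^\top=\va\vb^\top\neq\zero
  \quad\Longrightarrow\quad
  (\va',\vb')=(\lambda\va,\lambda^{-1}\vb)\ \text{ for some }\lambda\neq0 .
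\end{equation}
Indeed, $\va$ and $\va'$ both span the column space of this matrix, so
$\va'=\lambda\va$ with $\lambda\ne0$, and then $\lambda\vb'=\vb$.

\subsection{The lifting theorem}

\begin{theorem}[Zheng, Riccietti and Gribonval \cite{ZRG21}]\label{thm:main}
Let $\Omega$ be stable by permutation, and let $(\X,\Y)$ be a pair of factors.
Then
\[
  (\X,\Y)\in\U(\Sigma_\Omega)
  \iff
  \varphi(\X,\Y)\in\U(\Gamma_\Omega)
  \ \text{ and }\ (\X,\Y)\in\IC_\Omega\cap\MC_\Omega .
\]
\end{theorem}

\begin{proof}
Both sides require $(\X,\Y)\in\Sigma_\Omega$, so assume this, and put
$\Z:=\X\Y^\top$.

\emph{Necessity.} Suppose that $(\X,\Y)\in\U(\Sigma_\Omega)$. By
\eqref{eq:onto}, any tuple in $\Gamma_\Omega$ with sum $\Z$ is the lift of a
factorization of $\Z$ in $\Sigma_\Omega$. It therefore has the form
$\varphi(\X\D\Pm,\Y\D^{-1}\Pm)$, which is a reordering of $\varphi(\X,\Y)$. Thus
$\varphi(\X,\Y)\in\U(\Gamma_\Omega)$.

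Let $S\in\Omega$ admit $(\X,\Y)$. If $\X_i=\zero$, then replacing $\Y_i$ by
$\zero$ or by $\SR_i$ gives two factorizations of $\Z$ admitted by $S$. Both are
equivalent to $(\X,\Y)$, so their right factors have equally many nonzero
columns, which forces $\SR_i=\zero$. Symmetrically, $\Y_i=\zero$ forces
$\SL_i=\zero$. Hence
\begin{equation}\label{eq:cycle}
  \colsupp(\X)\subseteq\colsupp(\SL)\subseteq\colsupp(\Y)
  \subseteq\colsupp(\SR)\subseteq\colsupp(\X),
\end{equation}
which gives \eqref{eq:four}.

\emph{Sufficiency.} Suppose that the right-hand side holds, and put
$I:=\colsupp(\X)=\colsupp(\Y)$. Let $(\X',\Y')\in\Sigma_\Omega$ be a
factorization of $\Z$. Its lift is a reordering of $\varphi(\X,\Y)$. Since
$\Omega$ is stable, we may permute the columns of $(\X',\Y')$ without leaving
$\Sigma_\Omega$, and so assume that the two lifts are equal. By
\eqref{eq:outer}, there are scalars $\lambda_i\neq0$ with
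\begin{equation}\label{eq:scaled}
  (\X'_i,\Y'_i)=(\lambda_i\X_i,\lambda_i^{-1}\Y_i)
\end{equation}
for all $i\in I$. The remaining columns of $\X$ and $\Y$ are zero, so
\begin{equation}\label{eq:transfer}
  \supp(\X)\subseteq\supp(\X')
  \quad\text{and}\quad
  \supp(\Y)\subseteq\supp(\Y').
\end{equation}
Take $S\in\Omega$ admitting $(\X',\Y')$. By \eqref{eq:transfer} it also admits
$(\X,\Y)$, so \eqref{eq:four} gives $\colsupp(\SL)=\colsupp(\SR)=I$. Therefore
$\X'_i$ and $\Y'_i$ are zero for $i\notin I$, and \eqref{eq:scaled} holds for
these indices too, with $\lambda_i=1$. Thus $(\X',\Y')\sim(\X,\Y)$.
\end{proof}

\section{Identifiability without stability by permutation}\label{sec:general}

\subsection{Arbitrary families of patterns}

Stability was used once, to reorder the competing pair in the proof of
sufficiency. That implication can fail without it.

\begin{example}\label{ex:unstable}
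Take $m=n=1$ and $r=2$, so that factors are row vectors of length two. Let
$\Omega$ consist of the patterns $\bigl((1\ \,0),(1\ \,0)\bigr)$ and
$\bigl((1\ \,1),(0\ \,1)\bigr)$, and let $\X=\Y=(1\ \,0)$. Only the first
pattern admits $(\X,\Y)$, so $(\X,\Y)\in\IC_\Omega\cap\MC_\Omega$. The tuples in
$\Gamma_\Omega$ are those of the form $(c,0)$ or $(0,c)$, so
$\varphi(\X,\Y)\in\U(\Gamma_\Omega)$. However, $\X'=(1\ \,1)$ and
$\Y'=(0\ \,1)$ form a pair in $\Sigma_\Omega$ with the same product. It is not
equivalent to $(\X,\Y)$, because $\X'$ has two nonzero columns.
\end{example}

The remedy is to test maximality against permuted patterns as well. Let $\Ob$ be
the family of all patterns $(\SL\Pm,\SR\Pm)$ with $S\in\Omega$ and $\Pm$ a
permutation matrix.

\begin{corollary}\label{cor:general}
For every family $\Omega$ of patterns and every pair of factors $(\X,\Y)$,
\[
  (\X,\Y)\in\U(\Sigma_\Omega)
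  \iff
  \varphi(\X,\Y)\in\U(\Gamma_\Omega)
  \ \text{ and }\ (\X,\Y)\in\IC_\Omega\cap\MC_{\Ob} .
\]
If neither $|\colsupp(\SL)|$ nor $|\colsupp(\SR)|$ depends on $S\in\Omega$, then
$\MC_{\Ob}$ may be replaced by $\MC_\Omega$.
\end{corollary}

See Appendix~\ref{app:general} for the proof. When $\Omega=\{S\}$, the last
assertion is the fixed-support corollary in \cite[section~4.1]{ZRG21}.

\subsection{A sufficient condition with fixed support}

To illustrate how the theorem is applied, we recall the completion criterion of
\cite[section~4.4]{ZRG21}, which builds on work of Kir\'aly and Tomioka
\cite{KT12}. Fix a pattern $S$, and put
$R_i:=\supp(\SL_i)\times\supp(\SR_i)$. Start from the sets
$E_i:=R_i\setminus\bigcup_{j\neq i}R_j$, and enlarge them by two rules:
\begin{enumerate}
\item[(a)] if $(k,l')$, $(k',l)$ and $(k',l')$ lie in $E_i$, add $(k,l)$ to
  $E_i$;
\item[(b)] if $(k,l)\in R_i$ lies in none of the sets $R_j\setminus E_j$ with
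  $j\neq i$, add it to $E_i$.
\end{enumerate}
The pattern is \emph{closable} if repeated use of the rules leads to $E_i=R_i$
for all $i$.

\begin{proposition}[After \cite{ZRG21}]\label{prop:closable}
Let $S$ be closable. Every tuple $(\Cm^i)_{i=1}^r\in\Gamma_{\{S\}}$ with
$\supp(\Cm^i)=R_i$ for all $i$ belongs to $\U(\Gamma_{\{S\}})$. If also
$\colsupp(\SL)=\colsupp(\SR)$, then every pair with $\supp(\X)=\supp(\SL)$ and
$\supp(\Y)=\supp(\SR)$ belongs to $\U(\Sigma_{\{S\}})$.
\end{proposition}

Appendix~\ref{app:closable} gives a proof for completeness. It follows the
induction in \cite{ZRG21}, with a $2\times2$ minor in place of the completion
result quoted there.

\section{Conclusion}\label{sec:conclusion}

The lifting theorem rests on two observations. A column facing a zero column can
be changed freely, so uniqueness requires the pattern to force it to vanish.
Conversely, a pair with identical column supports has the smallest supports
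among all pairs with the same lift, so every pattern admitting one of those
pairs admits it too.

\paragraph{Other fields}
No property of $\mathbb{C}$ beyond the field axioms was used. All the statements
above hold over any field, with the same proofs.

\paragraph{The lifted problem}
Corollary~\ref{cor:general} reduces identifiability of the factors to that of
the summands for every family of patterns. Deciding membership in
$\U(\Gamma_\Omega)$ is a separate question, for which
Proposition~\ref{prop:closable} gives only a sufficient condition in the case of
one pattern.

\appendix

\section{Proof of Corollary~\ref{cor:general}}\label{app:general}

\begin{proof}
Both sides require $(\X,\Y)\in\Sigma_\Omega$, so assume this. The sets
$\Sigma_{\Ob}$ and $\Gamma_{\Ob}$ consist of the reorderings of elements of
$\Sigma_\Omega$ and $\Gamma_\Omega$. Passing from $\Omega$ to $\Ob$ therefore
affects neither the uniqueness of $(\X,\Y)$ nor that of its lift. It does not
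affect the property of identical column supports either. The equivalence is thus
Theorem~\ref{thm:main} for the stable family $\Ob$.

For the last assertion, $(\X,\Y)\in\MC_{\Ob}$ implies $(\X,\Y)\in\MC_\Omega$
because $\Omega\subseteq\Ob$. Conversely, let $(\X,\Y)\in\MC_\Omega$, and let
$S\in\Ob$ admit it. Under the additional hypothesis, each of the inclusions
$\colsupp(\X)\subseteq\colsupp(\SL)$ and $\colsupp(\Y)\subseteq\colsupp(\SR)$ is
between sets of the same size. Both are equalities, so $(\X,\Y)\in\MC_{\Ob}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:closable}}\label{app:closable}

\begin{proof}
Let $(\M^i)_{i=1}^r\in\Gamma_{\{S\}}$ have the same sum as $(\Cm^i)_{i=1}^r$. We
show that, at every stage, $\M^i$ and $\Cm^i$ agree on $E_i$ for all $i$. This
holds initially, since at those positions all other terms of both sums vanish.
The rules keep $E_i$ inside the rectangle $R_i$. Rule~(a) preserves agreement
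because, both matrices having rank at most one,
\[
  \M^i_{k,l}\M^i_{k',l'}=\M^i_{k,l'}\M^i_{k',l}
  =\Cm^i_{k,l'}\Cm^i_{k',l}=\Cm^i_{k,l}\Cm^i_{k',l'},
\]
and $\M^i_{k',l'}=\Cm^i_{k',l'}\neq0$. Rule~(b) preserves it because the two
sums agree at $(k,l)$, as do all their terms of index $j\neq i$. By closability,
$\M^i=\Cm^i$ for all $i$, which proves the first assertion.

A pair as in the second assertion lies in $\IC_{\{S\}}\cap\MC_{\{S\}}$, and its
lift is covered by the first assertion. Corollary~\ref{cor:general} with
$\Omega=\{S\}$ completes the proof.
\end{proof}

\end{document}
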